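# A Direct Proof of the Capacity Region of the Compound Multiple Access Channel with Common Message and Intersymbol Interference

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short, self-contained derivation of the capacity region of the two-user Gaussian compound multiple access channel with common message, finite intersymbol interference (ISI) and stationary noise of finite memory, under average power constraints. Monemizadeh, Hajizadeh, Seyedin and Hodtani approached this problem through a circular channel and its decomposition into parallel channels. We work on the original channel, where one pair of determinant inequalities, both instances of Jensen's inequality, yields the converse and the direct part. The published formula needs one correction: the union must also range over a frequency-dependent phase between the senders. We prove the corrected formula for every channel in the model. The published region is always achievable and is exact when the two links into each receiver are in phase, but it is too small for a channel with a one-symbol delay.

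*Keywords*—Capacity region; common message; compound multiple access channel; intersymbol interference

## I. INTRODUCTION

A channel with intersymbol interference (ISI) has memory, and the usual way to find its capacity is to remove that memory first. Hirt and Massey [1] did so for one user by passing to a circular channel, which the discrete Fourier transform (DFT) splits into parallel channels. Cheng and Verdú [2] treated the multiple access channel (MAC) with ISI, and Goldsmith and Effros [3] treated the broadcast channel with ISI and colored noise.

In the compound MAC with common message (compound MACC), two senders share one message, each also has a private message, and two receivers must decode all three. Slepian and Wolf [4] solved the memoryless problem with one receiver, and Marić, Yates and Kramer [5] solved it with two. Gaussian fading versions appear in [6] and [7]. The closest work is that of Monemizadeh *et al.* [8], who stated the capacity region in the presence of ISI. Their argument has four stages: the equivalence of the linear and circular channels, quoted from [3]; the coding theorem of [5]; a Gaussian optimization over the DFT components; and a limit of Riemann sums. The third stage is delicate, because the inputs must remain conditionally independent given the common message, and Gaussian variables with the same covariance need not be [9].

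In this paper we prove the theorem without these stages. For the converse, we take the periodograms of a given code and observe that they already form a valid power allocation on the whole frequency interval. For the direct part, we draw codewords from stationary Gaussian processes. In both cases a single lemma converts determinants into the required integrals. The only information-theoretic facts we quote are Fano's inequality and the Gaussian maximum-entropy bound. We use no circular channel, auxiliary random variable, earlier coding theorem or Toeplitz limit theorem. Zeros of the noise spectrum and unbounded allocations need no separate treatment.

Theorem 1 of [8] is false in general as printed, because it forces the cross-spectrum of the inputs to be real and nonnegative. We restore the missing phase, prove the resulting statement in full, and give both a counterexample to the printed formula and conditions under which it holds.

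The individual tools are known. The inequalities behind Lemma 1 are of Berezin–Lieb type [10], [11]. Superposition coding comes from [4], and conditional means and variances given the common message are familiar from memoryless converses such as [6]. The error analysis combines the random-coding union bound [12] with the chi-square argument of Cover and Pombra [13]. Lemma 2, which serves only to show that no closure is needed, adapts the convex compactness argument of Delbaen and Schachermayer [14, Lemma A1.1].

Section II describes the channel, Section III states the results, and Section IV proves Theorem 1.

## II. DEFINITIONS AND CHANNEL MODEL

Logarithms are natural and $\bar\alpha=1-\alpha$. We write $(\cdot)^*$ for the complex conjugate, $(\cdot)^\dagger$ for the conjugate transpose, and $|K|$ for the determinant of a matrix $K$. We also put

$$\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega,\qquad \hat v(\omega)=\sum_k v_ke^{-j\omega k}.$$

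Functions of $\omega$ are measurable. The index $p\in\{1,2\}$ refers to a sender and $q\in\{1,2\}$ to a receiver.

The channel is the real-valued channel of [8]:

$$y_{q,k}=\sum_{t=0}^m\left(h_{1q,t}\,x_{1,k-t}+h_{2q,t}\,x_{2,k-t}\right)+z_{q,k}. \tag{1}$$

The noise $\{z_{q,k}\}$ is a nonzero, zero-mean stationary Gaussian process, independent of the messages, whose autocorrelation $r_q[t]$ has finite support. Let $H_{pq}=\hat h_{pq}$ and $N_q=\hat r_q$. Since $N_q$ is a nonzero trigonometric polynomial, it has finitely many zeros, each of finite order, so $\log N_q$ is integrable. For integrable $g\ge0$ define

$$\Phi_q(g)=\frac12\left\langle\log\left(1+\frac{g}{N_q}\right)\right\rangle. \tag{2}$$

This functional is finite, increasing and concave, and $\Phi_q(0)=0$.

A code of length $n$ and rates $(R_0,R_1,R_2)$ has independent uniform messages $W_0,W_1,W_2$, where $W_i$ takes $\lceil e^{nR_i}\rceil$ values. Sender $p$ transmits $x_p(W_0,W_p)\in\mathbb R^n$ at times $1,\dots,n$ and is silent otherwise, subject to

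$$E\|x_p\|^2\le nP_p. \tag{3}$$

Receiver $q$ estimates all three messages from $y_{q,1},\dots,y_{q,n+m}$. A rate triple is achievable if there are such codes whose average error probability at both receivers tends to zero as $n\to\infty$. The capacity region $\mathcal C$ is the closure of the set of achievable triples.

Our direct part uses only the outputs at times $m+1,\dots,n$, and each of its codewords meets the power constraint. The result is therefore unchanged if the receivers stop at time $n$, or if (3) is imposed on every codeword.

## III. MAIN RESULTS

### A. Capacity Region of the Gaussian Compound MACC with ISI

***Theorem 1:*** The capacity region of the channel (1) is

$$\mathcal C=\bigcup\left\{\begin{array}{l}(R_0,R_1,R_2):\ R_0,R_1,R_2\ge0,\\ R_1\le\min\{\mathbb I_1,\mathbb I_2\},\\ R_2\le\min\{\mathbb I_3,\mathbb I_4\},\\ R_1+R_2\le\min\{\mathbb I_5,\mathbb I_6\},\\ R_0+R_1+R_2\le\min\{\mathbb I_7,\mathbb I_8\}\end{array}\right\}. \tag{4}$$

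The union is over power spectra $Q_p(\omega)\ge0$ with $\langle Q_p\rangle\le P_p$, fractions $\alpha_p(\omega)\in[0,1]$ and phases $\theta(\omega)\in\mathbb R$. For $q=1,2$,

$$\begin{aligned}
\mathbb I_q&=\Phi_q\big(\bar\alpha_1Q_1|H_{1q}|^2\big),\\
\mathbb I_{2+q}&=\Phi_q\big(\bar\alpha_2Q_2|H_{2q}|^2\big),\\
\mathbb I_{4+q}&=\Phi_q\big(\bar\alpha_1Q_1|H_{1q}|^2+\bar\alpha_2Q_2|H_{2q}|^2\big),\\
\mathbb I_{6+q}&=\Phi_q\Big(Q_1|H_{1q}|^2+Q_2|H_{2q}|^2+2\sqrt{\alpha_1\alpha_2Q_1Q_2}\,\mathrm{Re}\{e^{j\theta}H_{1q}H_{2q}^*\}\Big).
\end{aligned}\tag{5}$$

*Proof:* See Section IV.

### B. The Region Without the Phase

Let $\mathcal C^0$ be the union (4) restricted to $\theta\equiv0$. This is exactly the region in [8, Theorem 1], where $Q_p(\omega)$ is written $P_p(\omega)$.

***Corollary 1:*** For every channel (1), $\mathcal C^0\subseteq\mathcal C$, and the two regions agree on the plane $R_0=0$. If $H_{1q}(\omega)H_{2q}^*(\omega)$ is real and nonnegative for all $\omega$ and both $q$, then $\mathcal C^0=\mathcal C$.

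*Proof:* The inclusion is immediate. If $R_0=0$, set $\alpha_1=\alpha_2=0$. This does not decrease $\mathbb I_1,\dots,\mathbb I_6$, and it gives $\mathbb I_{6+q}=\mathbb I_{4+q}$ for every $\theta$. Under the last hypothesis, $\theta\equiv0$ maximizes both $\mathbb I_7$ and $\mathbb I_8$. ∎

*Example 1 (the phase is necessary):* Let $y_{q,k}=x_{1,k}+x_{2,k-1}+z_{q,k}$ for both $q$, with white noise of unit variance and $P_1=P_2=1$. Suppose that both senders transmit the same codeword, with sender 1 starting one symbol later. Each receiver then sees a memoryless Gaussian channel with signal-to-noise ratio $4$, so $(\frac12\log5,0,0)\in\mathcal C$. In (5) this corresponds to $\theta(\omega)=-\omega$.

For $\theta\equiv0$, put $Q=Q_1+Q_2$. The argument of the logarithm in $\mathbb I_7$ is at most

$$1+Q(1+|\cos\omega|)\le(1+Q)(1+|\cos\omega|).$$

Since $\langle Q\rangle\le2$ and $\langle|\cos\omega|\rangle=2/\pi$, Jensen's inequality gives

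$$\mathbb I_7\le\tfrac12\log\left(3+\tfrac6\pi\right)<\tfrac12\log5.$$

Thus even the closure of $\mathcal C^0$ is strictly smaller than $\mathcal C$. The same bound holds if $\theta(\omega)\in\{0,\pi\}$, so allowing a sign change would not repair the formula.

## IV. PROOF OF THEOREM 1

### A. A Convex Form of the Region

An *allocation* is a triple $\Gamma=(B,V_1,V_2)$ of functions of $\omega$, where $B$ is a positive semidefinite Hermitian $2\times2$ matrix, $V_p\ge0$, and $\langle B_{pp}+V_p\rangle\le P_p$. Here $B$ is the spectrum of the common signals and $V_p$ is that of a private signal. With the row vector $H_q=(H_{1q},H_{2q})$, the spectra arriving at receiver $q$ are

$$g_{0,q}=H_qBH_q^\dagger,\qquad g_{1,q}=|H_{1q}|^2V_1,\qquad g_{2,q}=|H_{2q}|^2V_2. \tag{6}$$

Throughout, $A$ ranges over the four sets $\{1\},\{2\},\{1,2\},\{0,1,2\}$. For rates, spectra and signals, a subscript $A$ denotes the sum over $i\in A$.

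A nonnegative triple $R$ lies in the union (4) if and only if some allocation satisfies

$$R_A\le\Phi_q(g_{A,q})\qquad\text{for all }A\text{ and }q. \tag{7}$$

Indeed, the choice

$$V_p=\bar\alpha_pQ_p,\qquad B_{pp}=\alpha_pQ_p,\qquad B_{12}=e^{j\theta}\sqrt{B_{11}B_{22}} \tag{8}$$

turns the eight bounds in (7) into (5). Conversely, given an allocation, write $B_{12}=\rho e^{j\theta}\sqrt{B_{11}B_{22}}$ with $0\le\rho\le1$. Put $Q_p=B_{pp}+V_p$ and $\alpha_p=\rho B_{pp}/Q_p$, with $0/0=0$. Then (8) gives an allocation with the same $B_{12}$, the same $B_{pp}+V_p$ and no smaller $V_p$, so no bound in (7) decreases.

The allocations form a convex set, and each bound in (7) is concave in $\Gamma$. From now on we omit the index $q$ when the receiver is fixed.

### B. Determinants and Spectra

For a random vector $v\in\mathbb R^\nu$ with finite second moments, let

$$K_v=E[vv^T],\qquad S_v(\omega)=\frac1\nu E|\hat v(\omega)|^2.$$

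We call $S_v$ the periodogram of $v$. Let $z$ consist of $\nu$ consecutive noise samples. Because $N>0$ almost everywhere, $K_z$ is positive definite. For a signal $s\in\mathbb R^\nu$ independent of $z$, put

$$D(s)=\frac1{2\nu}\log\frac{|K_s+K_z|}{|K_z|}.$$

***Lemma 1:*** There are numbers $\delta_\nu\to0$, depending only on the noise, with the following properties.

(a) For every $s$, we have $D(s)\le\Phi(S_s)+\delta_\nu$.

(b) If $s$ is a segment of a zero-mean stationary process with spectral density $g$, then $D(s)\ge\Phi(g)-\delta_\nu$.

*Proof:* Suppose that $K_v$ is positive definite, with eigenvalues $\lambda_i$ and real orthonormal eigenvectors $b_i$. The weights $\mu_i(\omega)=|\hat b_i(\omega)|^2$ satisfy

$$\langle\mu_i\rangle=1,\qquad\sum_i\mu_i(\omega)=\nu.$$

The first identity is Parseval's. The second computes the squared norm of $(e^{-j\omega k})_{k=1}^\nu$ in the basis $(b_i)$.

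Since $S_v=\frac1\nu\sum_i\mu_i\lambda_i$, Jensen's inequality gives $\log S_v\ge\frac1\nu\sum_i\mu_i\log\lambda_i$. Integrating over $\omega$,

$$\frac1\nu\log|K_v|\le\langle\log S_v\rangle. \tag{9}$$

If $v$ is a segment of a zero-mean stationary process with spectral density $f\ge N$, then $\lambda_i=E(b_i^Tv)^2=\langle\mu_if\rangle$. Now Jensen's inequality gives $\log\lambda_i\ge\langle\mu_i\log f\rangle$. Summing over $i$,

$$\frac1\nu\log|K_v|\ge\langle\log f\rangle. \tag{10}$$

The noise periodogram satisfies

$$S_z(\omega)=\sum_{|t|<\nu}\Big(1-\frac{|t|}\nu\Big)r[t]e^{-j\omega t}\le N(\omega)+\frac c\nu,\qquad c=\sum_t|t|\,|r[t]|.$$

Put $\delta_\nu=\Phi(c/\nu)$, which tends to zero by dominated convergence. For every integrable $g\ge0$ we have $g+S_z\le(g+N)(1+c/(\nu N))$, and hence

$$\langle\log(g+S_z)\rangle\le\langle\log(g+N)\rangle+2\delta_\nu. \tag{11}$$

For (a), apply (9) to $s+z$, whose periodogram is $S_s+S_z$. Then apply (10) to $z$ and use (11) with $g=S_s$. For (b), apply (10) to $s+z$ and (9) to $z$, and use (11) with $g=0$. ∎

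### C. Converse

Take a code of length $n$ with error probability at most $\varepsilon_n\to0$ at each receiver, and let $\nu=n+m$. Split each input as

$$x_p=u_p+v_p,\qquad u_p=E[x_p\mid W_0].$$

Given $W_0$, the vectors $u_1,u_2$ are constant, while $v_1,v_2$ are independent with mean zero. Thus $(u_1,u_2)$, $v_1$ and $v_2$ are mutually orthogonal, in the sense that all their cross-moments vanish. With $\hat u=(\hat u_1,\hat u_2)^T$, define

$$B=\frac1\nu E[\hat u\hat u^\dagger],\qquad V_p=\frac1\nu E|\hat v_p|^2. \tag{12}$$

By Parseval's identity, $\langle B_{pp}+V_p\rangle=E\|x_p\|^2/\nu\le P_p$. So (12) is an allocation, and it does not depend on $A$ or $q$.

Receiver $q$ observes $y=s_0+s_1+s_2+z\in\mathbb R^\nu$, where

$$s_0=h_{1q}*u_1+h_{2q}*u_2,\qquad s_1=h_{1q}*v_1,\qquad s_2=h_{2q}*v_2. \tag{13}$$

These linear convolutions fit entirely in the $\nu$ observed samples, so $\hat s_0=H_q\hat u$ and $\hat s_p=H_{pq}\hat v_p$. By orthogonality, $S_{s_A}=g_{A,q}$ exactly.

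Let $W_A$ be the tuple of messages indexed by $A$, and let $A^c=\{0,1,2\}\setminus A$. For each of our four sets, $W_{A^c}$ determines $s_i$ for all $i\in A^c$. Fano's inequality, the Gaussian maximum-entropy bound and Lemma 1(a) therefore give

$$\begin{aligned}
(1-\varepsilon_n)nR_A-\log2&\le I(W_A;y\mid W_{A^c})\\
&=h(s_A+z\mid W_{A^c})-h(z)\\
&\le h(s_A+z)-h(z)\\
&\le\nu D(s_A)\le\nu\big(\Phi_q(g_{A,q})+\delta_\nu\big).
\end{aligned}$$

Since $\nu/n\to1$, every achievable $R$ satisfies (7) up to an arbitrarily small additive error. The same is then true of every $R\in\mathcal C$. Lemma 2 below removes this error.

### D. Achievability

Let $R$ and $\Gamma$ satisfy (7). We first make two adjustments.

Because the channel is real, the allocation $\Gamma(-\omega)^*$ gives the same bounds as $\Gamma(\omega)$. By concavity we may average the two and assume that $\Gamma(-\omega)=\Gamma(\omega)^*$. Then $B$, $V_1$ and $V_2$ are the spectral densities of independent real zero-mean stationary Gaussian processes $(u_1,u_2)$, $v_1$ and $v_2$.

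Next, fix $0<\epsilon<1$ and replace $\Gamma$ by $(1-\epsilon)\Gamma$ and $R$ by $(1-\epsilon)^2R$. The powers are now at most $(1-\epsilon)P_p$. Concavity gives $\Phi((1-\epsilon)g)\ge(1-\epsilon)\Phi(g)$, so (7) is now strict whenever $R_A>0$. It suffices to achieve this triple and let $\epsilon\to0$.

*Codebook.* Independently draw a length-$n$ segment $(u_1,u_2)(w_0)$ for each $w_0$, and a length-$n$ segment $v_p(w_0,w_p)$ for each $p$ and each pair $(w_0,w_p)$. Set

$$x_p(w_0,w_p)=u_p(w_0)+v_p(w_0,w_p).$$

*Decoding.* Each receiver keeps the $\nu=n-m$ outputs at times $m+1,\dots,n$ and decodes by maximum likelihood. On this window, the signals (13) are independent segments of stationary Gaussian processes with the spectra (6).

Assign to each incorrect message triple a type $A$. The type is $\{0,1,2\}$ if its common message is wrong, and otherwise it is the set of its wrong private messages. There are at most $8e^{nR_A}$ triples of type $A$, and there are none if $R_A=0$.

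Fix $A$ with $R_A>0$. Put $\tilde y=s_A+z$, and let $\varphi$ and $\psi$ be the Gaussian densities of $z$ and $\tilde y$. The true triple has likelihood $\varphi(z)$. A triple of type $A$ has likelihood $\varphi(\tilde y-s'_A)$, where $s'_A$ is a copy of $s_A$ independent of $(s_A,z)$. Given $(s_A,z)$, the mean of this likelihood is $\psi(\tilde y)$. By Markov's inequality and the union bound, the probability that some triple of type $A$ is at least as likely as the true one is at most

$$E\min\left\{1,\ 8e^{nR_A}\frac{\psi(\tilde y)}{\varphi(z)}\right\}. \tag{14}$$

Now

$$\log\frac{\psi(\tilde y)}{\varphi(z)}=-\nu D(s_A)+\tfrac12z^TK_z^{-1}z-\tfrac12\tilde y^TK_{\tilde y}^{-1}\tilde y.$$

Each quadratic form is chi-square with $\nu$ degrees of freedom, so it has mean $\nu$ and variance $2\nu$. Their difference divided by $n$ therefore tends to zero in probability. Lemma 1(b) gives $\liminf D(s_A)\ge\Phi_q(g_{A,q})>R_A$. Hence the second entry of the minimum in (14) tends to zero in probability, and (14) tends to zero. This holds for all four types at both receivers.

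*Power.* The autocorrelation $a[t]$ of the process $u_p+v_p$ tends to zero by the Riemann–Lebesgue lemma. Thus $\|x_p\|^2/n$ has mean at most $(1-\epsilon)P_p$ and variance

$$\frac2{n^2}\sum_{k,l=1}^na[k-l]^2\to0.$$

It follows that $\Pr\{\|x_p\|^2>nP_p\}\to0$; if $P_p=0$, then $x_p=0$. Let the sender transmit zero in place of any codeword that exceeds its power limit, and leave the decoders unchanged. The total error probability, averaged over codebooks, still tends to zero. Choosing for each $n$ a codebook that does at least as well as the average completes the direct part.

### E. Removing the Error Term

***Lemma 2:*** Suppose that for every integer $k\ge1$ the set $\mathcal G_k$ of allocations satisfying

$$R_A\le\Phi_q(g_{A,q})+1/k\qquad\text{for all }A\text{ and }q$$

is nonempty. Then some allocation satisfies (7).

*Proof:* The sets $\mathcal G_k$ are convex and decreasing. An allocation is determined linearly by six nonnegative functions $f_1,\dots,f_6$, namely $V_1$, $V_2$ and $dBd^\dagger$ for $d=(1,0),(0,1),(1,1),(1,j)$. Each satisfies $\langle f_i\rangle\le2(P_1+P_2)$.

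Put $\Psi(\Gamma)=\sum_i\langle e^{-f_i}\rangle$. The numbers $\gamma_k=\inf_{\mathcal G_k}\Psi$ are nondecreasing and at most $6$, so they converge. Choose $\Gamma^k\in\mathcal G_k$ with $\Psi(\Gamma^k)\le\gamma_k+1/k$. For $l\ge k$, the midpoint of $\Gamma^k$ and $\Gamma^l$ lies in $\mathcal G_k$, so

$$\sum_i\Big\langle\big(e^{-f_i^k/2}-e^{-f_i^l/2}\big)^2\Big\rangle=\Psi(\Gamma^k)+\Psi(\Gamma^l)-2\Psi\Big(\frac{\Gamma^k+\Gamma^l}2\Big)\le\gamma_l-\gamma_k+\frac2k.$$

Thus each sequence $e^{-f_i^k/2}$ is Cauchy in $L^2$. Along a subsequence, all six $f_i^k$ converge almost everywhere in $[0,\infty]$. By Fatou's lemma, the limits are finite almost everywhere and define an allocation $\Gamma$.

Finally, for $g\ge0$,

$$0\le\log(1+g/N)\le\sqrt g+\log(1+1/N).$$

The spectra $g^k_{A,q}$ are bounded in $L^1$, so their square roots are bounded in $L^2$. The integrands of $\Phi_q(g^k_{A,q})$ are therefore uniformly integrable. Hence $\Phi_q(g^k_{A,q})\to\Phi_q(g_{A,q})$ along the subsequence, and $\Gamma$ satisfies (7). ∎

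Section IV-C and Lemma 2 show that $\mathcal C$ is contained in the union (4), and Section IV-D gives the reverse inclusion. This proves Theorem 1. ∎
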